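# The Exact Step Size Range of the Inertial Two-subgradient Extragradient Method in Infinite-dimensional Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2024, Alakoya and Mewomo introduced an inertial two-subgradient extragradient method for monotone Lipschitz variational inequalities over a smooth convex level set $C=\{c\le0\}$. Its self-adaptive step size contains a parameter $\delta$. Assuming $\|Ax\|\le K\|c'(x)\|$ on $\partial C$, they proved strong convergence to the minimum-norm solution for $\delta<\sqrt{1+K^2}-K$. We determine how far this range can be enlarged when the Mann parameters converge to some $\beta\in(0,1)$. In an infinite-dimensional Hilbert space, the iteration, run without a stopping test, converges to the minimum-norm solution of every such problem if and only if $\delta<1$ and $K\delta\le1-\beta/2$. When $K\delta>1-\beta/2$, it can be trapped near a cycle even for a linear objective over the unit ball, described by a suitable function $c$. For linear objectives in $\mathbb R^N$, the threshold for $K\delta$ is strictly larger than $1-\beta/2$, and the excess is $e^{-\Theta(N)}$ for fixed $\beta$.

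## 1 Introduction

Consider a real Hilbert space $H$, a convex function $c:H\to\mathbb R$ with level set $C=\{x:c(x)\le0\}$, and a monotone operator $A:H\to H$. The variational inequality problem (VIP) asks for $p\in C$ with

$$\langle Ap,x-p\rangle\ge0\qquad\forall x\in C. \tag{1.1}$$

Its solution set is written $VI(C,A)$. For constant $A$, the VIP is the minimization of a linear function over $C$.

The extragradient method of Korpelevich (1976) projects onto $C$ twice per iteration. Censor et al. (2011) replaced one projection by a projection onto a half-space, and Censor et al. (2012) suggested replacing both.

**Algorithm 1.1** *(Two-subgradient extragradient method)*

$$\begin{cases}C_n=\{x:c(x_n)+\langle g_n,x-x_n\rangle\le0\},\quad g_n\in\partial c(x_n),\\ y_n=P_{C_n}(x_n-\lambda Ax_n),\\ x_{n+1}=P_{C_n}(x_n-\lambda Ay_n).\end{cases}$$

He and Wu (2017), Cao and Guo (2020) and Ma and Wang (2022) proved weak convergence of methods of this type for smooth $c$. Their step sizes involve the Lipschitz constant of $c'$. Alakoya and Mewomo (2024) avoided that constant by bounding the next step size by

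$$\frac{\delta\|w_n-y_n\|}{\|Aw_n-Ay_n\|+\|c'(w_n)-c'(y_n)\|}, \tag{1.2}$$

where $w_n$ is an inertial extrapolation of $x_n$. Adding a Mann step with weights $\beta_n$, they obtained strong convergence to the minimum-norm solution under the conditions

$$\|Ax\|\le K\|c'(x)\|\ \text{ on }\partial C,\qquad \delta<\sqrt{1+K^2}-K. \tag{1.3}$$

One constant of the problem therefore remains in the method, and it can force short steps: their first experiment uses $\delta=0.025$. This leads to the following questions.

*For exactly which $\delta$ does the method converge? Can $\delta$ be chosen independently of $K$? Does the answer depend on the dimension?*

Suppose that $\beta_n\to\beta\in(0,1)$. Under Assumption 3.1 below, we give the following answers.

1. In infinite dimensions, the iteration without a stopping test converges to the minimum-norm solution of every problem exactly when
$$\delta<1\quad\text{and}\quad K\delta\le1-\beta/2 \tag{1.4}$$
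(Theorem 5.4). The counterexamples exist for every admissible choice of the other parameters.
2. No $\delta>0$ works for all $K$, even for linear objectives over the unit ball of $\mathbb R^3$, if any smooth convex function may describe the ball (Remark 5.5).
3. For constant operators in $\mathbb R^N$, $N\ge3$, the threshold $\kappa_N$ for $K\delta$ satisfies
$$B_0^{-N}\le\kappa_N-(1-\beta/2)\le(1-\beta)^{\lfloor(N-3)/2\rfloor}, \tag{1.5}$$
where $B_0$ depends only on $\beta$ (Theorem 5.4).

The two sides of (1.5) have a common cause. Since $\beta<1$, each iterate is essentially an average of all earlier points $y_n$. For constant operators, convexity then forces steps that nearly attain equality in the basic estimate to be nearly orthogonal. In $\mathbb R^N$ there is room for only $N$ such steps, while in high dimension they can be closed into an attracting cycle.

The sufficiency of (1.4) refines the argument of Alakoya and Mewomo by keeping terms that they discard. The main contributions are its necessity and the estimate (1.5). Disproving convergence by a stable cycle of an interpolated convex function is an idea from work on the heavy-ball method; see Lessard et al. (2016), Goujaud et al. (2023a) and, for symmetric cycles and their robustness, Goujaud et al. (2023b). Sharp parameter ranges have recently been studied for golden ratio and reflected gradient methods (Soe et al. 2026; Shehu 2026), with a planar rotation as the obstruction. For functional constraints, Yao et al. (2026) study lower bounds for methods that linearize the constraints, and Wu et al. (2026) develop a different, parameter-free method. These works do not concern the rule (1.2). To our knowledge, (1.3) was the largest range known for the method studied here.

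Section 2 collects standard tools and Section 3 states the method. Section 4 proves the convergence results. Section 5 constructs the counterexamples and deduces the exact range, and Section 6 concludes.

## 2 Preliminaries

The projection $P_Q$ onto a nonempty closed convex set $Q$ is nonexpansive. For $x\in H$ and $y\in Q$,

$$\langle x-P_Qx,y-P_Qx\rangle\le0,\qquad \|P_Qx-y\|^2\le\|x-y\|^2-\|x-P_Qx\|^2. \tag{2.1}$$

For continuous monotone $A$, Minty's lemma says that $p\in C$ solves (1.1) if and only if $\langle Ax,x-p\rangle\ge0$ for all $x\in C$. In particular, $VI(C,A)$ is closed and convex. If $c$ is differentiable, $c(x)=0$ and $c'(x)\ne0$, then the normal cone of $C$ at $x$ is $\mathbb R_+c'(x)$.

For a differentiable convex function $h$, put $D_h(x,y)=h(x)-h(y)-\langle h'(y),x-y\rangle$.

**Lemma 2.1** (see Bauschke and Combettes 2017) *If $h$ is convex and $h'$ is $L$-Lipschitz, then*

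$$\frac1{2L}\|h'(x)-h'(y)\|^2\le D_h(x,y)\le\frac L2\|x-y\|^2.$$

If also $h\ge0$, the upper bound, used first with the increment $-h'(x)/L$ and then with an arbitrary increment $v$, gives

$$\|h'(x)\|^2\le2Lh(x),\qquad h(x+v)\le2h(x)+L\|v\|^2. \tag{2.2}$$

**Lemma 2.2** (see Bauschke and Combettes 2017) *Let $F:H\to\mathbb R$ be continuous and convex, and let $\nu>0$. The Moreau envelope $F^\nu(x)=\min_v\{F(v)+\|x-v\|^2/(2\nu)\}$ is convex and has a Lipschitz gradient. Its gradient at $x$ is the unique $g$ with $g\in\partial F(x-\nu g)$, and $F^\nu(x)=F(x-\nu g)+\nu\|g\|^2/2$.*

**Lemma 2.3** (Xu 2002) *Let $\Gamma_n\ge0$ and $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$. If $\Gamma_{n+1}\le(1-\alpha_n)\Gamma_n+\alpha_n\psi_n$ for large $n$ and $\limsup\psi_n\le0$, then $\Gamma_n\to0$.*

## 3 The Method

**Assumption 3.1**

1. The function $c$ is convex and differentiable, $c'$ is $L_1$-Lipschitz with $L_1>0$, and $C=\{c\le0\}$.
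2. The operator $A$ is monotone and $L_2$-Lipschitz, $VI(C,A)\neq\emptyset$, and $\|Ax\|\le K\|c'(x)\|$ on $\partial C$, where $K>0$.
3. The parameters satisfy:
   - (a) $\delta,\theta,\lambda_1>0$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
   - (b) $\xi_n,\phi_n\ge0$, $\xi_n/\alpha_n\to0$ and $\sum\phi_n<\infty$;
   - (c) $0<\beta_n<1-\alpha_n$ and $\beta_n\to\beta\in(0,1)$.

**Algorithm 3.2** (Alakoya and Mewomo 2024)

**Step 0.** Take $x_0,x_1\in H$ and $n=1$.

**Step 1.** Take $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\xi_n$, and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** With $C_n=\{x:c(w_n)+\langle c'(w_n),x-w_n\rangle\le0\}\supseteq C$, put

$$y_n=P_{C_n}(w_n-\lambda_nAw_n),\qquad z_n=P_{C_n}(w_n-\lambda_nAy_n).$$

**Step 3.** Put $x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nz_n$.

**Step 4.** Let $\lambda_{n+1}$ be the minimum of $\lambda_n+\phi_n$ and the quotient (1.2), which is read as $+\infty$ if its denominator vanishes. Increase $n$ and return to Step 1.

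**Remark 3.3** The original algorithm also stops if $c(y_n)\le0$ and either $w_n=y_n$ or $Ay_n=0$. We omit this test and study the infinite sequence. Among our counterexamples, the test would be met only in the case $\delta=1$ of Example 5.3.

**Remark 3.4** Substitution verifies three scaling rules, for $s>0$.

- (i) Replacing $(A,c,\lambda_n,\phi_n)$ by $(sA,sc,\lambda_n/s,\phi_n/s)$ preserves the iterates, $K$ and $\delta$.
- (ii) For constant $A$, replacing $(c,K,\delta)$ by $(sc,K/s,s\delta)$ preserves the iterates and step sizes.
- (iii) Replacing $(A,c,\xi_n,x_0,x_1)$ by $(A(s\,\cdot)/s,\ c(s\,\cdot)/s^2,\ \xi_n/s,\ x_0/s,\ x_1/s)$ divides the iterates and $C$ by $s$. It preserves $K$, $\delta$ and the step sizes.

Throughout, we write

$$m=1-\frac\beta2,\qquad q=1-\beta,\qquad \gamma_n=\frac{\beta_n}{1-\alpha_n},\qquad d_n=w_n-y_n,\qquad p=P_{VI(C,A)}(0).$$

## 4 Convergence Analysis

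Assumption 3.1 holds throughout this section.

### 4.1 Monotone operators

The first lemma records known facts; see He and Xu (2013) and Alakoya and Mewomo (2024). We include the proof because no restriction on $\delta$ is imposed here.

**Lemma 4.1** *The step sizes converge to some $\lambda>0$. There is $\eta\in[0,K]$ such that*

$$\langle Ap,p-x\rangle\le\eta c(x)\qquad\forall x\in H. \tag{4.1}$$

*Moreover,*

$$c(y_n)\le\langle c'(w_n)-c'(y_n),d_n\rangle-D_c(w_n,y_n). \tag{4.2}$$

*Proof* We have $\lambda_n\ge\min\{\lambda_1,\delta/(L_1+L_2)\}$, and $\lambda_n-\sum_{i<n}\phi_i$ is nonincreasing. This gives the first claim.

If $Ap=0$, take $\eta=0$. Otherwise $p\in\partial C$, so $c(p)=0$ and $c'(p)\ne0$. Thus $Ap=-\eta c'(p)$ with $0<\eta\le K$, and (4.1) follows from convexity.

Finally, $y_n\in C_n$ gives $c(y_n)\le D_c(y_n,w_n)$, which is (4.2). $\square$

Define

$$a_n=\frac{\lambda_n\|Aw_n-Ay_n\|}{\|d_n\|},\qquad b_n=\frac{\lambda_n\|c'(w_n)-c'(y_n)\|}{\|d_n\|},$$

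with $a_n=b_n=0$ if $d_n=0$. Step 4 gives

$$a_n+b_n\le\delta\lambda_n/\lambda_{n+1}\to\delta. \tag{4.3}$$

**Lemma 4.2** *Put $R_n=2\alpha_n\langle p,p-x_{n+1}\rangle+\xi_n^2/\alpha_n$. If $a_n\le1$, then*

$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&(1-\alpha_n)\|x_n-p\|^2+R_n\\&-(1-\alpha_n)\beta_n\Big[(2-\gamma_n)(1-a_n)\|d_n\|^2-2\lambda_n\langle Ap,p-y_n\rangle\Big].\end{aligned} \tag{4.4}$$

*Proof* Apply (2.1) to both projections, and then use Young's inequality and monotonicity:

$$\begin{aligned}\|z_n-p\|^2&\le\|w_n-p\|^2-\|d_n\|^2-\|z_n-y_n\|^2\\&\qquad+2\lambda_n\langle Aw_n-Ay_n,z_n-y_n\rangle+2\lambda_n\langle Ay_n,p-y_n\rangle\\&\le\|w_n-p\|^2-(1-a_n^2)\|d_n\|^2+2\lambda_n\langle Ap,p-y_n\rangle.\end{aligned}$$

Nonexpansiveness gives $\|z_n-y_n\|\le a_n\|d_n\|$, so $\|w_n-z_n\|\ge(1-a_n)\|d_n\|$. For $u_n=(1-\gamma_n)w_n+\gamma_nz_n$ we have

$$\|u_n-p\|^2=(1-\gamma_n)\|w_n-p\|^2+\gamma_n\|z_n-p\|^2-\gamma_n(1-\gamma_n)\|w_n-z_n\|^2.$$

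Since $1-a^2+(1-\gamma)(1-a)^2=(1-a)(2-\gamma+\gamma a)$, it follows that $\|u_n-p\|^2$ is at most $\|w_n-p\|^2$ minus $\gamma_n$ times the bracket in (4.4).

Now $x_{n+1}=(1-\alpha_n)u_n$, so

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)^2\|u_n-p\|^2+2\alpha_n\langle p,p-x_{n+1}\rangle.$$

The bound $\|w_n-p\|^2\le\|x_n-p\|^2/(1-\alpha_n)+\xi_n^2/\alpha_n$ completes the proof. $\square$

**Lemma 4.3** *Suppose that $\Gamma_n\ge\|x_n-p\|^2$, $\sigma>0$, $0\le\epsilon_n\to0$ and, for large $n$,*

$$\Gamma_{n+1}\le(1-\alpha_n)\Gamma_n-\sigma\|d_n\|^2+2\alpha_n\langle p,p-x_{n+1}\rangle+\alpha_n\epsilon_n(1+\Gamma_n).$$

*Then $x_n\to p$.*

*Proof* If $\epsilon_n\le1/2$ and $\Gamma_{n+1}>\Gamma_n$, the hypothesis gives $\Gamma_{n+1}\le4\|p\|\sqrt{\Gamma_{n+1}}+1$. Hence $\{\Gamma_n\}$ is bounded. By Lemma 2.3, it suffices to show that $\limsup\psi_n\le0$, where

$$\psi_n=2\langle p,p-x_{n+1}\rangle+\epsilon_n(1+\Gamma_n)-\sigma\|d_n\|^2/\alpha_n.$$

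Otherwise there is a subsequence along which $\psi_n\ge\psi>0$ and $x_n\rightharpoonup x^*$. Along it, $d_n\to0$ and $z_n-y_n\to0$, so $w_n$, $y_n$ and $x_{n+1}$ also converge weakly to $x^*$. By (4.2) and weak lower semicontinuity, $x^*\in C$. For $x\in C$, monotonicity and (2.1) give

$$\langle Ax,x-w_n\rangle\ge\langle Aw_n,x-w_n\rangle\ge\lambda_n^{-1}\langle d_n,x-y_n\rangle-\langle Aw_n,d_n\rangle\to0.$$

Thus $x^*\in VI(C,A)$ by Minty's lemma, and $\langle p,p-x^*\rangle\le0$. This contradicts $\psi_n\ge\psi$. $\square$

**Theorem 4.4** *Under Assumption 3.1, if $\delta<1$ and $K\delta\le m$, then $x_n\to p$.*

*Proof* By (4.2) and Lemma 2.1,

$$\lambda_nc(y_n)\le\Big(b_n-\frac{b_n^2}{2\lambda_nL_1}\Big)\|d_n\|^2.$$

The right side is nonnegative because $b_n\le\lambda_nL_1$. By (4.1), the bracket in (4.4) is therefore at least $Q_n(a_n,b_n)\|d_n\|^2$, where

$$Q_n(a,b)=(2-\gamma_n)(1-a)-2Kb+\frac{Kb^2}{\lambda_nL_1}.$$

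These functions converge uniformly on bounded sets to a function $Q$. For $b\ge0$, the condition $K\delta\le m$ gives

$$Q(a,b)\ge2m\Big(1-a-\frac b\delta\Big)+\frac{Kb^2}{\lambda L_1}.$$

On the triangle $a,b\ge0$, $a+b\le\delta$, both terms are nonnegative. The first is positive if $b=0$, and the second is positive if $b>0$. By compactness and (4.3), $\liminf Q_n(a_n,b_n)>0$, and eventually $a_n<1$. Lemma 4.3 now applies with $\Gamma_n=\|x_n-p\|^2$. $\square$

**Remark 4.5** The proof also works if $\liminf\beta_n>0$ and $\beta=\limsup\beta_n$: replace $\gamma_n$ by $\max\{\gamma_n,\beta\}$ in $Q_n$. Since $\sqrt{1+K^2}-K<\min\{1,1/(2K)\}$, this version contains Theorem 4.6 of Alakoya and Mewomo (2024).

### 4.2 Constant operators in finite dimensions

Let $\dim H=N$ and $A\equiv-e$, so that $z_n=y_n$. By Remark 3.4(i) and (ii), we may assume that $K=1$ and $\lambda_n\to1$. Suppose that

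$$\delta<\kappa:=m+\varepsilon,\qquad 0<\varepsilon\le\beta/4.$$

In particular, $1/2<\kappa<1$. We will choose $\varepsilon$ at the end. In this subsection, $X\lesssim Y$ means that $X\le BY$ for a constant $B$ depending **only on $\beta$**.

Put $\rho=\min\{\beta,q\}/2$. Choose $n_0$ such that, for $n\ge n_0$,

$$\rho\le\beta_n\le1-\rho,\qquad\lambda_n\le2,\qquad\lambda_n\kappa\le1-\beta/8,\qquad\|c'(w_n)-c'(y_n)\|\le\kappa\|d_n\|.$$

All indices below are at least $n_0$. Define

$$t(x)=\langle e,x-p\rangle,\qquad h=\eta c-t,\qquad\Delta_n=h'(w_n)-h'(y_n),\qquad s_n=\kappa\|d_n\|^2-t(y_n).$$

The function $h$ is convex, and it is nonnegative by (4.1). Let $L\ge1$ be a Lipschitz constant of $h'$. The number $s_n$ measures the slack in the basic estimate. Indeed, (4.2) gives

$$s_n\ge h(y_n)+D_h(w_n,y_n)+\big(\kappa\|d_n\|^2-\langle\Delta_n,d_n\rangle\big).$$

Since $\|\Delta_n\|\le\eta\kappa\|d_n\|$ and $\eta\le1$, all three terms are nonnegative, and

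$$h(y_n)\le s_n,\quad D_h(w_n,y_n)\le s_n,\quad(1-\eta)\kappa\|d_n\|^2\le s_n,\quad\|\Delta_n-\kappa d_n\|^2\le2s_n. \tag{4.5}$$

To account for inertia and for $\alpha_n$, define $\tilde y_n$ and $\sigma_n$ by

$$x_{n+1}=(1-\beta_n)x_n+\beta_n\tilde y_n,\qquad\sigma_n=s_n+L\|\tilde y_n-y_n\|^2+L\|w_n-x_n\|^2.$$

We have $\beta_n(\tilde y_n-y_n)=(1-\beta_n)(w_n-x_n)-\alpha_nw_n$. Hence

$$\sigma_n-s_n=O(\alpha_n^2)(1+\|x_n-p\|^2), \tag{4.6}$$

where this constant may depend on the problem and the parameters. Introduce the running averages

$$E_{n+1}=(1-\beta_n)E_n+\beta_n\|d_n\|^2,\qquad S_{n+1}=(1-\beta_n)S_n+\beta_n\sigma_n,$$

with $E_{n_0}=S_{n_0}=1+h(x_{n_0})+|t(x_{n_0})|$. Write $T_n=S_{n+1}$, so that $S_n,\sigma_n\le T_n/\rho$.

By (2.2), (4.5) and the definition of $s_n$,

$$h(\tilde y_n)\le2\sigma_n,\qquad|t(\tilde y_n)|\le\|d_n\|^2+\sigma_n+\|e\|\sqrt{\sigma_n/L}.$$

Induction, using convexity of $h$ and concavity of the square root, gives $h(x_n)\le2S_n$ and $|t(x_n)|\le E_n+S_n+\|e\|\sqrt{S_n/L}$. Consequently,

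$$h(x_n),\ h(w_n),\ h(y_n),\ h(\tilde y_n)\lesssim T_n,\qquad|t(w_n)|\lesssim E_n+T_n+\|e\|\sqrt{T_n/L}. \tag{4.7}$$

The next two lemmas show that steps with little slack cannot grow abruptly and are nearly orthogonal.

**Lemma 4.6** *We have $\|d_n\|^2\lesssim E_n+T_n$.*

*Proof* We omit the index, except on $\lambda_n$. If $\eta\le1/2$, then (4.5) gives $\|d\|^2\le4s$. If $\|d\|\ge4\|e\|$, then

$$\kappa\|d\|^2=s+t(y)\le s+|t(w)|+\|d\|^2/4.$$

By (4.7), $\|d\|^2\lesssim E+T+\|d\|\sqrt T$, which implies the claim.

Assume now that $\eta>1/2$ and $\|d\|<4\|e\|$. The projection defining $y$ has a multiplier $\mu\ge0$ with

$$d=-\lambda_ne+\mu\eta c'(w)=(\mu-\lambda_n)e+\mu h'(w),\qquad\mu\langle c'(w),d\rangle=\mu c(w).$$

Taking the inner product with $d$ gives $\|d\|^2=\lambda_nt(y)+\lambda_nh(w)+(\mu-\lambda_n)\eta c(w)$. Since $t(y)\le\kappa\|d\|^2$,

$$\tfrac\beta8\|d\|^2\le2h(w)+(\mu-\lambda_n)\eta c(w). \tag{4.8}$$

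This proves the claim if $\mu>\lambda_n$ and $c(w)\le0$.

In all other cases $\mu\le12$. This is clear if $\mu\le\lambda_n$. If $c(w)>0$, let $\bar w=P_Cw\in\partial C$. Then $\|c'(\bar w)\|\ge\|e\|>0$, and $w-\bar w$ is a positive multiple of $c'(\bar w)$. Monotonicity of $c'$ gives $\|c'(w)\|\ge\|e\|$, so $\mu=\|d+\lambda_ne\|/(\eta\|c'(w)\|)\le12$.

By (2.2) and (4.7), it follows that

$$|\mu-\lambda_n|\,\|e\|\le\|d\|+12\|h'(w)\|\lesssim\|d\|+\sqrt{LT}.$$

Insert $\eta c(w)=h(w)+t(w)$ into (4.8) and use (4.7). This again gives $\|d\|^2\lesssim E+T+\|d\|\sqrt T$. $\square$

**Lemma 4.7** *If $j<n$ and $T\ge\max_{j\le i\le n}T_i$, then*

$$|\langle d_n,d_j\rangle|\lesssim\rho^{j-n}T+\sqrt T\,\|d_j\|.$$

*Proof* Let $\ell$ be the affine tangent to $h$ at either $w_n$ or $y_n$. By (2.2), (4.5) and (4.7),

$$\ell\le h,\qquad\ell(w_n)\ge-s_n,\qquad\|\ell'\|\lesssim\sqrt{LT}.$$

Since $\|w_n-x_n\|\le\sqrt{\sigma_n/L}$, we get $-\ell(x_n)\lesssim T$. For $j\le i<n$,

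$$(1-\beta_i)\ell(x_i)=\ell(x_{i+1})-\beta_i\ell(\tilde y_i)\ge\ell(x_{i+1})-2\sigma_i.$$

Backward induction gives $-\ell(x_i)\lesssim\rho^{i-n}T$. Also $\ell(x_i)\le h(x_i)\lesssim T$. Therefore $|\ell(x_j)-\ell(x_{j+1})|\lesssim\rho^{j-n}T$.

The vector $(x_j-x_{j+1})/\beta_j=x_j-\tilde y_j$ lies within $2\sqrt{\sigma_j/L}$ of $d_j$. Hence $|\langle\ell',d_j\rangle|\lesssim\rho^{j-n}T$. Applying this to both tangents gives the same bound for $|\langle\Delta_n,d_j\rangle|$. The last inequality in (4.5) finishes the proof. $\square$

**Lemma 4.8** *There are an integer $J_0\ge1$ and a constant $B\ge1$, depending only on $\beta$, such that for $J=J_0N$ and all $k\ge n_0$,*

$$E_{k+J}\le\tfrac12E_k+B^NS_{k+J}.$$

*Proof* By Lemma 4.6, $E_{i+1}\le B_1(E_i+T_i)$ for some $B_1=B_1(\beta)\ge1$. Choose $J_0$ with $2B_1(1-\rho/2)^{J_0-1}\le1/2$. Consider the indices $k\le i<k+J$, and let $T$ be the largest of the corresponding $T_i$. The recursions for $S$ and $E$ give

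$$T\le\rho^{-J}S_{k+J},\qquad E_i\ge\rho^JE_k.$$

Let $M\ge1$ be a constant, chosen below in terms of $\beta$. If $T\ge(\rho/M)^JE_k$, then

$$E_{k+J}\le(2B_1)^J(E_k+T)\le2(2B_1M/\rho^2)^JS_{k+J},$$

which has the required form.

Otherwise $T\le M^{-J}E_i$ for all the indices considered. Call $i$ *long* if $\|d_i\|^2>E_i/2$. By Lemma 4.7, distinct long indices satisfy

$$\frac{|\langle d_i,d_j\rangle|}{\|d_i\|\|d_j\|}\lesssim(\rho M)^{-J}+M^{-J/2}.$$

Choose $M$ so that this bound, including its implied constant, is at most $2^{-J}$ for every $J\ge1$. Since $2^{-J}<1/N$, any $N+1$ long steps would have a strictly diagonally dominant normalized Gram matrix. They would then be linearly independent, so there are at most $N$ long indices.

At a long index $E_{i+1}\le2B_1E_i$, and at every other index $E_{i+1}\le(1-\rho/2)E_i$. Thus

$$E_{k+J}\le(2B_1)^N(1-\rho/2)^{J-N}E_k\le\tfrac12E_k.\qquad\square$$

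**Theorem 4.9** *There is $B_0>1$, depending only on $\beta$, with the following property. Under Assumption 3.1, if $\dim H=N$, $A$ is constant and $K\delta\le m+B_0^{-N}$, then $x_n\to p$.*

*Proof* Take $\varepsilon=\rho/(24B^N)$ and $B_0=48B/\rho$. Then $B_0^{-N}<\varepsilon\le\beta/4$, so the preceding lemmas apply.

The bracket in (4.4) equals $(2-\gamma_n-2\lambda_n\kappa)\|d_n\|^2+2\lambda_ns_n$, and its first coefficient tends to $-2\varepsilon$. For large $n$, therefore,

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+R_n+3\varepsilon\beta_n\|d_n\|^2-\beta_ns_n. \tag{4.9}$$

Put $\omega=(3/4)^{1/J}$ and $Z_n=\sum_{i=0}^{J-1}\omega^iE_{n-i}$. By Lemma 4.8 and $E_{n+1}\ge\beta_n\|d_n\|^2$,

$$Z_{n+1}=\omega Z_n+E_{n+1}-\tfrac34E_{n+1-J}\le\omega Z_n-\tfrac12\beta_n\|d_n\|^2+\tfrac32B^NS_{n+1}. \tag{4.10}$$

Let $\Gamma_n=\|x_n-p\|^2+8\varepsilon Z_n+(1-\rho/2)S_n$. Combine (4.9), (4.10) and the recursion for $S_n$, using $12\varepsilon B^N=\rho/2$. This gives

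$$\Gamma_{n+1}\le(1-\alpha_n)\|x_n-p\|^2+8\varepsilon\omega Z_n+(1-\rho)S_n-\varepsilon\rho\|d_n\|^2+R_n+(\sigma_n-s_n).$$

For large $n$, the first three terms sum to at most $(1-\alpha_n)\Gamma_n$. By (4.6), Lemma 4.3 applies. $\square$

## 5 Counterexamples

We first construct a closed polygon whose edges, when they are numerous, are nearly orthogonal to the edges shortly before them. Its indices are taken modulo $P$.

**Lemma 5.1** *Let $P\ge2$ and let $X$ be a Euclidean space of dimension $P-1$. There are $\varepsilon\in(0,q^{\lfloor P/2\rfloor}]$, points $u_j\in X$, and unit vectors $v_j$ that span $X$ and sum to zero, such that $u_{j+1}=u_j-\beta v_j$ and, for $i\ne j$,*

$$\langle v_j,u_j\rangle=\beta/2,\qquad0<\langle v_j,u_j-u_i\rangle\le\beta,\qquad\langle v_j,u_j-u_i+v_i\rangle\ge-\varepsilon.$$

*Proof* For $1\le l<P$, put $\pi_l=\varepsilon q^{-\min\{l,P-l\}}$, where $\varepsilon$ is determined by $\sum_l\pi_l=1$. Then $\varepsilon\le q^{\lfloor P/2\rfloor}$, $\pi_l=\pi_{P-l}$ and $\pi_{l+1}\ge q\pi_l$.

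The matrix with diagonal entries $1$ and $(j,j+l)$ entries $-\pi_l$ is the Laplacian of a connected weighted graph. It is positive semidefinite of rank $P-1$, with zero row sums. Hence it is the Gram matrix of unit vectors $v_j$ that span $X$ and sum to zero. Define $u_j$ by $u_{j+1}=u_j-\beta v_j$ and $\sum_ju_j=0$.

For $1\le i<P$,

$$U_i:=\langle v_j,u_j-u_{j+i}\rangle=\beta\sum_{l=i}^{P-1}\pi_l\in(0,\beta].$$

Summing over $i$ and using the symmetry of $\pi$ gives $P\langle v_j,u_j\rangle=\beta\sum_ll\pi_l=\beta P/2$.

Finally, $V_i:=\langle v_j,u_j-u_{j+i}+v_{j+i}\rangle=U_i-\pi_i$ satisfies $V_i-V_{i+1}=\pi_{i+1}-q\pi_i\ge0$ and $V_{P-1}=-\varepsilon$. $\square$

**Theorem 5.2** *Let $K>0$, $\dim H\ge N\ge3$, and fix any parameters satisfying Assumption 3.1(3). Suppose that*

$$K\delta>m\big(1+q^{\lfloor(N-3)/2\rfloor}\big).$$

*Then there are a constant operator $A\ne0$ and a function $c$ satisfying Assumption 3.1, with $C$ the closed unit ball, and there are starting points $x_0=x_1$, with the following property. For every admissible choice of $\{\theta_n\}$, the sequence $\{x_n\}$ is bounded and*

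$$\liminf_n\operatorname{dist}(x_n,C)>0,\qquad\liminf_n\|x_{n+1}-x_n\|>0.$$

*Proof* Put $\kappa=K\delta$. By Remark 3.4(i) and (ii), we may assume that $K=1$, $\delta=\kappa$ and

$$\bar\lambda_n:=\lambda_1+\sum_{i<n}\phi_i\uparrow1.$$

By Remark 3.4(iii), it suffices to find an example for some $r>0$ in which $C$ is the ball of radius $r$ and the inertial bounds are $r\xi_n$. We choose $r$ last.

We will verify at every iteration that

$$\|c'(w_n)-c'(y_n)\|\le\kappa\|w_n-y_n\|. \tag{5.1}$$

The quotient (1.2) is then at least $1$, so $\lambda_n=\bar\lambda_n$ throughout.

**Step 1: the cycle.** Apply Lemma 5.1 with $P=N-1$ and $X\subset H$. Take orthonormal vectors $e,f\perp X$. Since $\kappa>m(1+\varepsilon/q)$, we can choose $k>m$ with $k(1+\varepsilon/q)<\kappa$, and then positive $\zeta,k_1$ with

$$k(1+\varepsilon)<k_1<k+q\zeta,\qquad k+\zeta<\kappa. \tag{5.2}$$

For $\tau>0$, define

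$$A\equiv-\tau e,\qquad g_j=v_j+\tau e,\qquad W_j=u_j+\frac m\tau e,\qquad Y_j=W_j-v_j.$$

Lemma 5.1 and $m+\beta/2=1$ give, for $i\ne j$,

$$\langle g_j,W_j\rangle=1,\quad q\le\langle g_j,W_i\rangle<1,\quad\langle g_j,Y_j\rangle=0,\quad\langle g_j,Y_i\rangle\le1+\varepsilon. \tag{5.3}$$

Let $\Pi_j$ be the orthogonal projection onto $g_j^\perp$. Since $W_j+\tau e-Y_j=g_j$,

$$\Pi_j(W_j+\tau e)=Y_j,\qquad qW_j+\beta Y_j=W_{j+1}. \tag{5.4}$$

**Step 2: the constraint.** Let $\mathcal L$ consist of the linear functions

$$\ell_j(x)=k\langle g_j,x\rangle,\qquad\tilde\ell_j(x)=\frac{k_1\tau}m\langle e,x\rangle-\zeta\langle g_j,x\rangle,\qquad\ell_*(x)=\frac{km}3\langle f,x\rangle.$$

We call these functions, together with $\tau\|x\|$, the *pieces*. Fix $\tau\in(0,\kappa)$ so small that, for all $i,j$ and $|b|\le3$,

$$\|\ell_j'\|+\|\tilde\ell_i'\|<\kappa,\quad\tau\|W_j+bf\|<k,\quad\tau\|Y_j+bf\|<k,\quad(1+\kappa)\tau<\frac{k\beta}{12}. \tag{5.5}$$

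This is possible because the four left sides tend to $k+\zeta$, $m$, $m$ and $0$ as $\tau\to0$. All pieces are $\kappa$-Lipschitz. By (5.2), (5.3) and (5.5), the following hold for $|b|\le3$.

- **(W)** At $W_j+bf$, the piece $\ell_j$ equals $k$, and every other piece is smaller.
- **(Y)** At $Y_j+bf$, the piece $\tilde\ell_j$ equals $k_1$, and every piece outside the family $\{\tilde\ell_i\}$ is smaller.

For $r>0$, put $\nu=r/\kappa$ and

$$F(x)=\max\Big\{\tau\|x\|,\ \max_{\ell\in\mathcal L}\ell(x)-3\kappa r\Big\},\qquad c=F^\nu-\tau r+\frac{\nu\tau^2}2.$$

By Lemma 2.2, $c$ is convex with a Lipschitz gradient, and $\|c'\|\le\kappa$. Moreover, $c'(x)$ is a subgradient of $F$ at a point within distance $r$ of $x$.

For $\|x\|<3r$ we have $F(x)=\tau\|x\|$. Lemma 2.2 therefore gives $c(x)=\tau(\|x\|-r)$ for $\nu\tau<\|x\|<2r$. Since $\nu\tau<r$, convexity shows that $C$ is the ball of radius $r$. On its boundary $\|c'\|=\tau=\|Ax\|$, so Assumption 3.1 holds.

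Lemma 2.2 has one more consequence. Suppose that $\ell\in\mathcal L$ strictly exceeds the other pieces on a compact set. On a fixed neighborhood of that set, and for all small $r$, the function $c$ then equals $\ell$ minus a constant of size $O(r)$.

**Step 3: reaching the cycle.** The early $\alpha_n$ need not be small. We use the coordinate along $f$ to postpone entry into the cycle until they are.

Let $n_0\ge2$ be any index with $\gamma_{n_0-1}\ge3\beta/4$. Starting from $\hat x_{n_0}=W_0$ and $t_{n_0}=3$, define vectors $\hat x_n\in X\oplus\mathbb Re$ and numbers $t_n\ge3$ backward by

$$\hat x_{n+1}=(1-\alpha_n)\hat x_n+\beta_n\bar\lambda_n\tau e,\qquad t_{n+1}=(1-\alpha_n-\beta_n)t_n.$$

We claim that $\ell_*$ strictly exceeds the other pieces at $\hat x_n+t_nf$ for $n<n_0$. Let $G$ be the maximum of those other pieces, and put $\vartheta_n=G(\hat x_n)/t_n$. The function $G$ is positively homogeneous and $\kappa$-Lipschitz, so

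$$\vartheta_{n_0}=k/3,\qquad\vartheta_n\le(1-\gamma_n)\vartheta_{n+1}+\gamma_n\kappa\tau.$$

Thus $\vartheta_n\le(1-3\beta/4)k/3+\kappa\tau$ for $n<n_0$. By (5.5),

$$G(\hat x_n+t_nf)\le(\vartheta_n+\tau)t_n<\frac{km}3t_n,$$

which proves the claim.

Start at $x_0=x_1=\hat x_1+t_1f$. Suppose that $n<n_0$, $\lambda_n=\bar\lambda_n$ and $x_n=\hat x_n+t_nf+O(r)$. The same expansion holds for $w_n$, uniformly in $\theta_n$. For small $r$, Step 2 gives $C_n=\{x:\langle f,x\rangle\le O(r)\}$, and hence

$$y_n=z_n=\hat x_n+\bar\lambda_n\tau e+O(r).$$

So $\|d_n\|\ge2$, which implies (5.1), and $x_{n+1}=\hat x_{n+1}+t_{n+1}f+O(r)$. By induction,

$$x_{n_0}=W_0+3f+O(r), \tag{5.6}$$

with a constant that may depend on $n_0$. These iterates, and those below, lie in $X\oplus\mathbb Re\oplus\mathbb Rf$.

**Step 4: staying near the cycle.** There is $\varrho\in(0,\min\{\beta,m/\tau\})$ such that the following holds for all small $r$. If

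$$\|w_n-W_j-bf\|\le\varrho\ \text{ for some }|b|\le3,\qquad|\lambda_n-1|\le\varrho, \tag{5.7}$$

then (5.1) holds and

$$y_n=z_n=\Pi_j(w_n+\lambda_n\tau e)+O(r)g_j. \tag{5.8}$$

Indeed, (W) gives $c'(w_n)=\ell_j'$ and $C_n=\{x:\langle g_j,x\rangle\le O(r)\}$. Since $\langle g_j,W_j+\tau e\rangle=1+\tau^2$, the point being projected lies outside $C_n$, which gives (5.8). By (5.4), $y_n$ is within $(1+\tau)\varrho+O(r)$ of $Y_j+bf$. By (Y), $c'(y_n)$ is then a convex combination of the $\tilde\ell_i'$. As $\|d_n\|$ is close to $1$, the first inequality in (5.5) yields (5.1).

Write $x^\circ=x-\langle f,x\rangle f$, and let $\Theta_j=qI+\beta\Pi_j$ on $X\oplus\mathbb Re$. Under (5.7), equations (5.4) and (5.8) give

$$\langle f,x_{n+1}\rangle=(1-\alpha_n)\langle f,w_n\rangle, \tag{5.9}$$

$$\|x_{n+1}^\circ-W_{j+1}-\Theta_j(x_n^\circ-W_j)\|\le M\big(\alpha_n+|\beta_n-\beta|+|\lambda_n-1|+r\big), \tag{5.10}$$

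where $M$ is independent of $n$, $n_0$ and $r$.

As in the classical analysis of the relaxed Kaczmarz method,

$$\|\Theta_jx\|^2=\|x\|^2-\beta(2-\beta)\langle g_j,x\rangle^2/\|g_j\|^2.$$

If a product of $P$ consecutive maps $\Theta_j$ preserves the norm of $x$, then $x$ is orthogonal to every $g_j$. These vectors span $X\oplus\mathbb Re$, because their mean is $\tau e$. Hence all such products have norm at most some $\chi\in(0,1)$. A product of $l$ consecutive maps therefore has norm at most $\chi^{\lfloor l/P\rfloor}$.

Choose $\varrho'>0$ with $\varrho'(1+P/(1-\chi))\le\varrho/3$. Next choose $n_0$ in Step 3 so large that, for $n\ge n_0$,

$$|\bar\lambda_n-1|\le\varrho,\qquad M(\alpha_n+|\beta_n-\beta|+|\bar\lambda_n-1|)\le\varrho'/2.$$

Finally, take $r<m/(3\tau)$ so small that the preceding steps apply, the error in (5.6) is at most $\varrho'$, $Mr\le\varrho'/2$, and $r\xi_n\le\min\{\alpha_n,\varrho/3\}$ for all $n$.

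We prove by induction that, for $n\ge n_0$,

$$\lambda_n=\bar\lambda_n,\qquad|\langle f,x_n\rangle|\le3+\varrho/3,\qquad\|x_n^\circ-W_{n-n_0}\|\le\varrho/3. \tag{5.11}$$

These statements hold at $n_0$. If they hold up to $n$, then (5.7) holds up to $n$. At $n+1$, the first statement follows from (5.1), and the second from (5.9) and $r\xi_n\le\alpha_n$. Iterating (5.10) bounds the left side of the third by $\varrho'+\varrho'\sum_{l\ge0}\chi^{\lfloor l/P\rfloor}\le\varrho/3$.

By (5.11), the sequence is bounded. For $n\ge n_0$ it satisfies $\|x_n\|\ge2m/(3\tau)>2r$ and $\|x_{n+1}-x_n\|\ge\beta/3$. $\square$

The remaining restriction, $\delta<1$, is the usual one for extragradient steps.

**Example 5.3** Let $\delta\ge1$, $c\equiv-1$ and $Ax=\delta(x-p)/\lambda_1$, where $p\in H$. Then $C=H$, Assumption 3.1 holds for every $K$, and $p$ is the only solution. As long as $w_n\ne p$, the step size stays equal to $\lambda_1$.

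If $\delta=1$, take $p\ne0$ and $x_0=x_1=0$. Then $y_n=p$ and $x_n=w_n=z_n=0$ for all $n$, so $x_n\not\to p$.

If $\delta>1$, take $p=0$ and work on a line through the origin. Then $x_{n+1}=k_nw_n$, where $k_n=1-\alpha_n+\beta_n\delta(\delta-1)$ is positive and has a limit greater than $1$. Put $G_n=\prod_{i<n}k_i$ and $x_0=x_1=1+\sum_i\xi_i/G_i<\infty$. Induction gives $w_n/G_n\ge x_1-\sum_{i\le n}\xi_i/G_i\ge1$. Hence $x_n\to\infty$.

We can now state the exact range.

**Theorem 5.4** *Fix the parameters other than $\delta$ as in Assumption 3.1(3). Say that Algorithm 3.2 succeeds on a class of problems if $x_n\to p$ for every problem in the class, all starting points and all admissible $\{\theta_n\}$.*

*(i) Let $H$ be infinite-dimensional and $K,\delta>0$. The algorithm succeeds on the problems satisfying Assumption 3.1 with constant $K$ if and only if $\delta<1$ and $K\delta\le1-\beta/2$.*

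*(ii) Let $\kappa_N$ be the supremum of all $\kappa$ such that, whenever $K\delta\le\kappa$, the algorithm succeeds on the problems in $\mathbb R^N$ that satisfy Assumption 3.1 and have a constant operator. For $N\ge3$,*

$$B_0^{-N}\le\kappa_N-m\le m\,q^{\lfloor(N-3)/2\rfloor}.$$

*Proof* Sufficiency in (i) is Theorem 4.4. If $\delta\ge1$, use Example 5.3. If $K\delta>m$, apply Theorem 5.2 with $N$ large. Part (ii) combines Theorems 4.9 and 5.2. $\square$

**Remark 5.5**

- For any $\delta>0$, Theorem 5.2 applies in $\mathbb R^3$ once $K>(2-\beta)/\delta$. Thus $\delta$ cannot be chosen independently of $K$.
- The range valid for all $\beta\in(0,1)$ in all Hilbert spaces is exactly $\delta<1$, $2K\delta\le1$. Since $\sqrt{1+K^2}-K\sim1/(2K)$, the bound (1.3) is asymptotically optimal as $K\to\infty$ among bounds that ignore $\beta$.
- The experiments of Alakoya and Mewomo (2024) have $\beta=1/2$. For $K=1$, as in their Example 5.2, condition (1.3) allows $\delta<0.414\ldots$, whereas the exact range is $\delta\le0.75$. Theorem 5.2 gives a failure at $\delta=0.751$ in $\mathbb R^{23}$.

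## 6 Conclusion

For Mann parameters converging to $\beta\in(0,1)$, we found the exact range of $\delta$ in which the inertial two-subgradient extragradient iteration converges to the minimum-norm solution of every admissible problem in infinite dimensions. Beyond $K\delta=1-\beta/2$, a smooth description of the unit ball can trap the iterates near a cycle without ever causing a step size reduction. For linear objectives, each finite dimension allows a strictly larger range, by an exponentially small amount. We have not determined the exact exponent in (1.5), or whether a strict finite-dimensional gain persists for all monotone operators.
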